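# The Dimension of Independence Preserving Subspace Embeddings: A Dichotomy for Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence preserving embedding represents conditional independence by partial orthogonality. The known faithful construction uses one dimension per variable, while embeddings in practice have far fewer dimensions than objects. We determine when such compression is possible for distributions that are faithful to an undirected graph. Each of $n$ variables is mapped to a subspace, and one threshold on Wilks' measure of partial correlation must decide every independence statement on at most $r$ variables. We show that the only obstacle is a long Markov chain, formed by small blocks of variables after conditioning on a few others. Dimension polylogarithmic in $n$ is achievable for every fixed $r$ if and only if such chains of every fixed width have at most polylogarithmic length. The lower bound allows any threshold and assumes no margin. With one vector per variable and $r\ge7$, it shows that a faithful Markov chain on $n$ variables needs dimension $\Theta(n)$. The general upper bound uses several vectors per variable and makes no assumption on degrees. For forests, one vector per variable suffices.

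## 1 Introduction

Jiang, Aragam and Veitch [JAV23] proposed that embeddings encode independence through *partial orthogonality*. Two vectors are independent given some others if their residuals are orthogonal once the others are projected out. They found evidence for this in text embeddings, and asked whether vectors can always preserve an independence structure of interest. For a distribution on $n$ variables that is faithful to an undirected graph, they constructed a faithful *independence preserving embedding* (IPE) in $\mathbb R^n$. Real embeddings, however, place tens of thousands of words in a few hundred dimensions. This leads to the question studied here: *which independence structures can partial orthogonality represent when the dimension is much smaller than the number of variables?*

The first step is to decide what must survive compression. The dimension reduction theorem of [JAV23] keeps residuals almost orthogonal after conditioning on a Markov boundary. It does not guarantee that dependent variables stay distinguishable from independent ones. Indeed, vectors that are all close enough to orthogonal satisfy its conclusion for every graph. We therefore require a threshold that separates the true independence statements from the false ones, among all statements on at most $r$ variables. We allow a variable to be represented by several vectors, that is, by a subspace.

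One might expect the cost of compression to depend on the size of Markov boundaries, or on treewidth. Neither is the right parameter. A path has boundaries of size two and treewidth one, yet it needs polynomial dimension. An expander has linear treewidth and may have unbounded degrees, yet for fixed $r$ it needs only polylogarithmic dimension. What matters is the length $\ell_r$ of the longest Markov chain of width $r$ inside the model (Definition 3).

**Contributions.**

1. For distributions faithful to an undirected graph, we characterize when subspace embeddings of polylogarithmic dimension exist for every fixed $r$. This happens exactly when $\ell_r$ is at most polylogarithmic for every fixed $r$ (Section 2).

2. For any distribution, we show that deciding the statements on at most $7r$ variables requires dimension $\ell_r^{2/3-o(1)}$. With a bounded number of vectors per variable and fixed $r$, the bound is linear in $\ell_r$, which is optimal for paths (Section 3).

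3. For any undirected graph, we construct a subspace embedding of dimension $(2r\ell_r)^{O(r^5)}\log^3 n$ that decides the statements on at most $r$ variables. Independent sets of variables have almost orthogonal residuals, while dependent sets have a residual direction in common. For forests we obtain dimension $O(r^2\ell_r^{2r}\log n)$ with one vector per variable (Section 4).

**Related work.** The closest work is [JAV23], whose exact construction rests on Lněnička and Matúš [LM07]. Partial orthogonality in Hilbert spaces is studied in [AAZ22]. Separating zero from nonzero partial correlations by a threshold is the subject of strong faithfulness [URBY13, DHHM24]. That literature concerns Gaussian distributions that satisfy the model exactly, whereas our embeddings need only satisfy it approximately.

The dimension needed to represent a *binary* relation by inner products is studied in [WBNL25, BBKP26, Gok+26]. In particular, Gokhale et al. [Gok+26] represent ancestry in any rooted tree in dimension three. We show that conditional independence in the same tree needs dimension polynomial in its depth. Separation by $r$ vertices can be decided in every graph from labels of $\mathrm{poly}(r,\log n)$ bits, if the decoder is unrestricted [PPP24, LPS25]. Our lower bound is therefore a limitation of the geometry, and does not come from a shortage of information. Long ordered patterns also obstruct constant-size adjacency sketches [HWZ22].

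Our construction borrows the idea of deleting a random vertex set from fault-tolerant graph algorithms [DK11, WY13]. The cohesive sets it uses are a relaxation of the inseparable sets in [CDHH14]. The proofs also use Welch's trace argument [Wel74], the sunflower lemma [ER60] and a theorem of Mader [Mad72].

## 2 Faithful Embeddings and Chains

Let $V$ be a set of $n\ge2$ random variables with distribution $P$. A *statement* is a triple $(A,B,C)$ of disjoint subsets of $V$ with $A,B$ nonempty. Its *size* is $|A\cup B\cup C|$. The distribution is *faithful* to an undirected graph $G$ on $V$ if $A\perp_P B\mid C$ holds exactly when $C$ separates $A$ from $B$ in $G$. Every graph has a faithful distribution [LM07]. Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted.

### 2.1 Approximate Partial Orthogonality

For subspaces $U,Z\subseteq\mathbb R^d$, let $U_Z$ be the *residual* of $U$, its orthogonal projection onto $Z^\perp$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the cosines of the principal angles between $U_Z$ and $W_Z$. There are $\min(\dim U_Z,\dim W_Z)$ of them. Define

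$$D(U;W\mid Z)=-\sum_i\log(1-\sigma_i^2)\in[0,\infty].$$

This is the negative logarithm of Wilks' statistic. It vanishes exactly under partial orthogonality. When $U$ and $W$ are lines, thresholding $D$ is the same as thresholding the absolute cosine similarity of the residuals.

The quantity $D$ is twice the conditional mutual information between the projections of a standard Gaussian vector onto $U$ and $W$, given its projection onto $Z$ [GY59]. It is therefore symmetric and satisfies the chain rule, with infinite values allowed:

$$D(U+U';W\mid Z)=D(U;W\mid Z)+D(U';W\mid U+Z).\tag{2.1}$$

This is the quantitative form of the decomposition, weak union and contraction axioms.

**Definition 1** (Faithful embedding). An *embedding of rank $k$ and dimension $d\ge1$* assigns to each $v\in V$ a subspace $f(v)\subseteq\mathbb R^d$ of dimension at most $k$. Write $f(A)=\sum_{v\in A}f(v)$ and $D_f(A;B\mid C)=D(f(A);f(B)\mid f(C))$. The embedding is *$r$-faithful* if there is a threshold $s\in[0,\infty)$ such that every statement of size at most $r$ satisfies

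$$A\perp_P B\mid C\iff D_f(A;B\mid C)\le s.$$

Let $d_r(P)$ be the least dimension of an $r$-faithful embedding of any rank, or $\infty$ if there is none.

The faithful IPE maps of [JAV23] are the case $k=1$, $s=0$, $r=n$.

**Remark 2.** Testing only pairs of variables, with a gap, implies this definition. Let $P$ be faithful to a graph. Suppose that among statements of size at most $r$ with $|A|=|B|=1$, the true ones have $D_f\le s_0$ and the false ones have $D_f>r^2s_0/4$. By (2.1), a general true statement splits into at most $r^2/4$ true statements about pairs. A general false statement has $D_f$ at least that of some false statement about a pair. So $f$ is $r$-faithful with threshold $r^2s_0/4$.

### 2.2 Chains

**Definition 3** (Chain). A *chain of length $\ell$ and width $w$* in $P$ consists of disjoint sets $Z,Q_1,\dots,Q_\ell\subseteq V$, with $Q_i\ne\emptyset$ and $|Z\cup Q_i|\le w$, that have the following property. For all disjoint $I,J,H\subseteq\{1,\dots,\ell\}$ with $I,J$ nonempty,

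$$Q_I\perp_P Q_J\mid Z\cup Q_H\iff H\text{ separates }I\text{ from }J\text{ in the path }1-2-\cdots-\ell,$$

where $Q_I=\bigcup_{i\in I}Q_i$. Let $\ell_w\ge1$ be the greatest length of a chain of width $w$.

Thus the blocks $Q_i$ form a faithful Markov chain given $Z$. In a graph, this is a sequence of nested separators.

**Lemma 4.** *Let $P$ be faithful to $G$, and let $Z,Q_1,\dots,Q_\ell$ be disjoint sets of the sizes in Definition 3. They form a chain if and only if, in $G-Z$, some path joins $Q_1$ to $Q_\ell$, and $Q_j$ separates $Q_i$ from $Q_h$ whenever $i<j<h$.*

*Proof.* Necessity is immediate. For sufficiency, separation in the index path implies separation in $G$, one pair of blocks at a time. Conversely, suppose that no element of $H$ lies between $i\in I$ and $j\in J$, with $i<j$ say. Follow a path from $Q_1$ to $Q_\ell$ in $G-Z$ until it first meets $Q_j$, and keep the part from its last visit to $Q_i$. This part avoids $Q_h$ for $h>j$, since otherwise it would have met $Q_j$ earlier. It avoids $Q_h$ for $h<i$, since otherwise it would meet $Q_i$ again. So it avoids $Z\cup Q_H$. ∎

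### 2.3 The Dichotomy

**Theorem 5.** *Let $P$ be faithful to an undirected graph on $n$ vertices. For every $r\ge2$,*

$$d_r(P)\le(2r\ell_r)^{O(r^5)}\log^3n\qquad\text{and}\qquad d_{7r}(P)=\Omega\!\left(\frac{\ell_r^{2/3}}{\log^{1/3}(2\ell_r)}\right).$$

*Consequently, for any family of such distributions, the following are equivalent:*

1. *for every fixed $r$, the dimension $d_r$ is bounded by a polynomial in $\log n$;*
2. *for every fixed $r$, the chain length $\ell_r$ is bounded by a polynomial in $\log n$.*

*The same equivalence holds with the bound $n^{o(1)}$ in both conditions.*

The two inequalities are Theorem 11 and Corollary 8 below, and the equivalences follow directly from them.

**Example 6.** In a forest, Lemma 4 shows that $\ell_r$ is the number of vertices on a longest path. So trees of logarithmic depth compress to polylogarithmic dimension, and long paths do not.

Next, suppose that deleting at most $r$ vertices always leaves all but $h$ of the remaining vertices in one component. Deleting $Z$ and the middle block of a chain shows that $\ell_r\le2h+2$. For square grids, and for graphs with vertex expansion at least a fixed positive constant, $h=O_r(1)$. These models have $d_r=O_r(\log^3n)$.

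## 3 Long Chains Force High Dimension

The lower bound does not need the distribution to be graphical.

**Theorem 7.** *Let $P$ be any distribution with a chain of length $\ell$ and width $w$. If $P$ has a $7w$-faithful embedding of rank $k$ and dimension $d$, then*

$$d\ge\frac{\ell}{50\sqrt{K\log(18K^2)}},\qquad\text{where }K=\min(wk,d).$$

The proof is in Appendix A.1. It considers *windows* $c<a<b<c'$ along the chain, and the dependence between blocks $a$ and $b$ given blocks $c$ and $c'$. By the chain rule, this dependence grows to a large multiple of the threshold as $c$ and $c'$ move outward. On the other hand, mutually crossing windows cannot all have large dependence, since each would contribute a new direction to the middle block. So the threshold must be small. The successive residuals along the chain are then so close to orthogonal that they need many dimensions.

**Corollary 8.**

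1. *Every distribution satisfies $d_{7r}(P)=\Omega\big(\ell_r^{2/3}/\log^{1/3}(2\ell_r)\big)$.*
2. *If $P$ is faithful to a path on $n$ vertices and $r\ge7$, then the least dimension of an $r$-faithful embedding of rank one lies between $n/86$ and $n$.*

*Proof.* Since $K\le d$, Theorem 7 gives $d^3\log(18d^2)\ge\ell_r^2/2500$. This implies the first claim when $d\le\ell_r$, and the claim is trivial otherwise. For the second claim, take $w=k=1$. Dimension $n$ is attained by the exact construction in [JAV23]. ∎

## 4 Short Chains Permit Low Dimension

Throughout this section, $P$ is faithful to $G$ and $r\ge2$.

### 4.1 From Connected Sets to Cohesive Sets

A simple way to record a dependence is to give a common vector to all vertices of a set $S$. Conditioning on any member of $S$ removes this vector. It therefore creates no false dependence, provided that $S$ cannot be separated from outside.

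**Definition 9** (Cohesive set). A set $S\subseteq V$ is *cohesive* if no $Y\subseteq V\setminus S$ with $|Y|\le r$ separates two vertices of $S$ in $G$.

Connected sets are cohesive, so one could try the components left after deleting a random set of vertices. Consider, however, a very long cylindrical grid whose circumference is a constant much larger than $r$. It has no long chain of width $r$, but deletion at any constant rate cuts it into many pieces. We must merge pieces that no small separator tells apart. Using maximal cohesive sets in place of components does this in every graph.

**Theorem 10.** *There is a random partition of $V$ into cohesive sets with the following property. Whenever $|C|\le r$ and distinct vertices $a,b$ are connected in $G-C$,*

$$\Pr[\text{some part contains }a\text{ and }b\text{ and avoids }C]\ge q,\qquad\text{where }1/q=(2r\ell_r)^{O(r^5)}.$$

The bound does not depend on $n$, on the degrees, or on the distance from $a$ to $b$. The difficulty is that deletions cascade: a vertex that has been cut off can help to cut off others. Appendix A.2 shows that a minimal cascade started by $m$ deleted vertices has at most $2r^2m$ steps. Each step has only polynomially many choices in $\ell_r$, and this permits a union bound.

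### 4.2 Construction of the Embedding

Each partition gives an ordinary embedding with one vector per variable, which we call a *head*. We place independently sampled heads in orthogonal coordinate blocks.

**Theorem 11.** *For every $\varepsilon\in(0,1]$ there is an embedding $f$ of rank and dimension*

$$k\le(2r\ell_r)^{O(r^5)}\log n,\qquad d\le\varepsilon^{-1}(2r\ell_r)^{O(r^5)}\log^3n,$$

*such that every statement of size at most $r$ satisfies the following.*

1. *If $A\perp_P B\mid C$, then $D_f(A;B\mid C)\le\varepsilon$.*
2. *Otherwise, the residuals of $f(A)$ and $f(B)$ given $f(C)$ share a nonzero vector, so $D_f(A;B\mid C)=\infty$.*

The proof is in Appendix A.3. In terms of angles, all residual cosines are at most $\sqrt\varepsilon$ in the first case, and one of them equals $1$ in the second.

**Remark 12.** The construction depends only on $G$. If a distribution is merely Markov with respect to $G$, then $D_f\le\varepsilon$ still implies conditional independence for statements of size at most $r$.

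### 4.3 One Vector per Variable

For forests, which include concept hierarchies, the dichotomy holds with a single vector per variable, as in [JAV23].

**Theorem 13.** *Let $G$ be a forest whose longest path has $\ell$ vertices. Then $P$ has an $r$-faithful embedding of rank one and dimension $O(r^2\ell^{2r}\log n)$. If $r\ge7$, every $r$-faithful embedding of rank one has dimension at least $\ell/86$.*

The proof is in Appendix A.4.

## 5 Conclusion

For undirected graphical models, subspace embeddings of low dimension can represent the independence statements of every bounded size exactly when the model has no long chains of bounded width. These results concern what embeddings can represent, and make no claim about what training finds.

Three questions remain open. The first is whether a similar characterization holds with one vector per variable beyond forests. The second is to close the gaps in Theorem 5, both between the exponents and between $r$ and $7r$. The third is whether the lower bound for unrestricted rank persists when only the smallest principal angle is thresholded, since our proof relies on the chain rule for $D$.

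## A Additional Proofs

### A.1 The Lower Bound

*Proof of Theorem 7.* Since $d\ge1$, we may assume $\ell\ge50$. Let $f$ be the embedding and $s$ its threshold. Put $U_i=f(Q_i)_{f(Z)}$. For index sets, write $D(I;J\mid H)$ for the value of $D$ on the corresponding sums of the $U_i$. This equals $D_f(Q_I;Q_J\mid Z\cup Q_H)$. So whenever at most seven indices are involved,

$$D(I;J\mid H)\le s\iff H\text{ separates }I\text{ from }J\text{ in the path}.\tag{A.1}$$

The claimed bound decreases in $K$, so we may redefine $K=\max_i\dim U_i$, which is at most $\min(wk,d)$. We have $K\ge1$ because $D(1;2\mid\emptyset)>0$. Set

$$\lambda=\log(18K^2),\qquad L=\lfloor(\ell-1)/(8K)\rfloor.$$

Then $\ell\le8K(L+1)$. If $L^2<2K$, this gives $\ell\le20K^{3/2}$, so $d\ge K\ge\ell/(20\sqrt K)$ and we are done. Assume from now on that $L^2\ge2K$. In particular, $\ell\le16KL$.

**Step 1: dependence accumulates.** Call $c<a<b<c'$ a *window* if $a-c=c'-b=2L-1$. We claim that every window satisfies

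$$D(a;b\mid c,c')\ge L^2s.\tag{A.2}$$

First fix an index $j>a$ and a set $F$ of at most two indices greater than $j$. Write $E=\{c\}\cup F$. For $c<i\le a-2$, expand $D(i,i+1,i+2;j\mid E)$ in two ways by (2.1):

$$\begin{aligned}&D(i+2;j\mid E)+D(i,i+1;j\mid i+2,E)\\&\qquad=D(i;j\mid E)+D(i+1;j\mid i,E)+D(i+2;j\mid i,i+1,E).\end{aligned}$$

At most seven indices occur. By (A.1), the second term on the left is at most $s$, and the last two terms on the right each exceed $s$. Hence $D(i+2;j\mid E)\ge D(i;j\mid E)+s$. Starting from $D(c+1;j\mid E)>s$ and taking $L-1$ such steps gives

$$D(a;j\mid c,F)\ge Ls.\tag{A.3}$$

Now let $g(j)=D(a;j\mid c,c')$. By (A.3), $g(c'-1)\ge Ls$. For $b\le j\le c'-2$, the chain rule gives

$$g(j)+D(a;j+1\mid j,c,c')=g(j+1)+D(a;j\mid c,j+1,c').$$

By (A.1) and (A.3), $g(j)\ge g(j+1)+(L-1)s$. Therefore $g(b)\ge(L+2(L-1)^2)s\ge L^2s$. Only the finite number $s$ was ever subtracted, so the argument also covers infinite values of $D$.

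**Step 2: few crossing windows have large dependence.** Let $t=4KL+1$. For $j=1,\dots,2K$, define a window by

$$c_j=2L(j-1)+1,\qquad a_j=2Lj,\qquad b_j=t+c_j,\qquad c_j'=t+a_j.$$

All these indices are at most $8KL+1\le\ell$. Let $N_j(x)$ be the distance from $x$ to $U_{c_j}+U_{c_j'}$, which is a seminorm. Call window $j$ *bad* if the largest cosine $\sigma$ in $D(a_j;b_j\mid c_j,c_j')$ satisfies $1-\sigma^2<e^{-s}/(18K^2)$, and *good* otherwise. We claim that at most $K$ windows are bad.

Let $j$ be bad. There are unit vectors $u,u'$ in the residuals of $U_{a_j},U_{b_j}$ given $U_{c_j}+U_{c_j'}$ such that

$$\|u-u'\|^2=2(1-\sigma)<e^{-s}/(9K^2).$$

Write $u=\alpha+\gamma+\delta$ and $u'=\beta+\gamma'+\delta'$, where $\alpha\in U_{a_j}$, $\beta\in U_{b_j}$, $\gamma,\gamma'\in U_{c_j}$ and $\delta,\delta'\in U_{c_j'}$. Put

$$y_j=\alpha+\gamma-\gamma'\in U_{c_j}+U_{a_j},\qquad z_j=\beta+\delta'-\delta\in U_{b_j}+U_{c_j'}.$$

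Then $y_j-z_j=u-u'$ and $N_j(y_j)=\|u\|=1$.

If $a_j<h<b_j$, then $D(c_j,a_j;b_j,c_j'\mid h)\le s$. So every principal angle between the two residual spaces in this statement has sine at least $e^{-s/2}$. These spaces contain the residuals of $y_j$ and $z_j$ respectively, which are at distance at most $\|y_j-z_j\|$. It follows that

$$\operatorname{dist}(y_j,U_h)\le e^{s/2}\|y_j-z_j\|<\frac1{3K}\qquad(a_j<h<b_j).\tag{A.4}$$

Let $x_j$ be the projection of $y_j$ onto $U_t$. Taking $h=t$ gives $\|x_j-y_j\|<1/(3K)$, and so $N_j(x_j)>2/3$. Let $i\ne j$ be another bad window. If $i<j$, then $a_i<c_j<b_i$. If $i>j$, then $a_i<c_j'<b_i$. In both cases (A.4) gives $N_j(y_i)<1/(3K)$, and so $N_j(x_i)<2/(3K)$.

If there were $K+1$ bad windows, their vectors $x_i\in U_t$ would be linearly dependent. Solving for the one with the largest coefficient writes some $x_j$ as a combination of the other $K$, with coefficients in $[-1,1]$. This gives $N_j(x_j)<2/3$, a contradiction.

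So at least $K$ windows are good. Let $W_j=(U_{a_j})_{U_{c_j}}$, which is nonzero because $D(a_j;b_j\mid c_j)>0$. Let $m$ be the least dimension of $W_j$ over good windows, so that $1\le m\le K$. For a good window attaining $m$, the sum defining $D(a_j;b_j\mid c_j,c_j')$ has at most $m$ terms, each at most $s+\lambda$. By (A.2), $L^2s\le Ks+m\lambda$. Since $L^2\ge2K$,

$$s\le2m\lambda/L^2.\tag{A.5}$$

**Step 3: packing the residuals.** Write $\pi_W$ for the orthogonal projection onto $W$. Take any indices $c<a<\tilde c<\tilde a$, and put

$$W=(U_a)_{U_c},\qquad\widetilde W=(U_{\tilde a})_{U_{\tilde c}},\qquad R=(U_c+U_a)_{U_{\tilde c}}.$$

We have $W\subseteq U_{\tilde c}\oplus R$ and $\widetilde W\perp U_{\tilde c}$. The trace of a product of two projections is the sum of the squared principal cosines. Hence

$$\operatorname{tr}(\pi_W\pi_{\widetilde W})\le\operatorname{tr}(\pi_R\pi_{\widetilde W})\le D(c,a;\tilde a\mid\tilde c)\le s.$$

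Suppose that $N$ pairs $c<a$ span disjoint intervals, and each has a residual of dimension at least $h\ge1$. Choose an $h$-dimensional subspace of each residual, and let $T$ be the sum of the $N$ projections. Then $(Nh)^2=(\operatorname{tr}T)^2\le d\operatorname{tr}T^2\le d(Nh+N^2s)$. With the convention $h^2/0=\infty$, we get

$$d\ge\tfrac12\min(Nh,\;h^2/s).\tag{A.6}$$

First apply (A.6) with $h=1$ to the pairs $(2i-1,2i)$ with $2i<\ell$. There are at least $\ell/3$ of them, and their residuals are nonzero because $D(2i;2i+1\mid2i-1)>0$. Either $d\ge\ell/6$ and we are done, or (A.5) gives

$$d\ge\frac1{2s}\ge\frac{L^2}{4m\lambda}.\tag{A.7}$$

Next apply (A.6) with $h=m$ to the pairs $(c_j,a_j)$ of $K$ good windows. If $d\ge Km/2$, multiply this inequality by (A.7). Otherwise $d\ge m^2/(2s)\ge L^2/(4\lambda)$, and we multiply by $d\ge K$. In both cases,

$$d^2\ge\frac{KL^2}{8\lambda}\ge\frac{\ell^2}{2048\,K\lambda}.$$

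Since $2048<50^2$, the theorem follows. ∎

### A.2 Random Cohesive Partitions

Write $\ell=\ell_r$. A *minimal $u$–$v$ separator* is an inclusion-minimal subset of $V\setminus\{u,v\}$ that separates $u$ from $v$.

**Lemma 14.** *Any two vertices have at most $\mu=(2r^2\ell)^r$ minimal separators of size at most $r$.*

*Proof.* If $u,v$ are disconnected, the only minimal separator is empty. Otherwise, it suffices to show that for each $1\le j\le r$ at most $j!(r\ell)^j$ minimal separators have size $j$, since these numbers sum to at most $\mu$.

The sunflower lemma [ER60] states that among more than $j!(t-1)^j$ distinct sets of size $j$, some $t$ have all their pairwise intersections equal. Suppose the bound fails, and apply the lemma with $t=r\ell+1$. Let $Z$ be the common intersection. Removing $Z$ from the $t$ separators leaves disjoint sets of size $h=j-|Z|\ge1$. Let $R$ be their union. By minimality, $u$ and $v$ are connected in $G-Z$, and each of the $t$ sets separates them there.

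For $x$ in the component of $u$ in $G-Z$, let $\phi(x)$ be the least number of vertices of $R$ on a path from $u$ to $x$ in $G-Z$, counting $x$ itself. Then $\phi(u)=0$ and $\phi(v)\ge t$. For adjacent $x,y$, we have $\phi(y)\le\phi(x)+\mathbf 1[y\in R]$. Put $Q_i=\{x\in R:\phi(x)=i\}$ for $1\le i\le t$. Every path in $G-Z$ from a vertex with $\phi<i$ to a vertex with $\phi\ge i$ meets $Q_i$. So the sets $Q_i$ are nonempty, they lie in one component, and each separates the earlier ones from the later ones.

Suppose that $g$ of them have size at most $h$. Then $g+(t-g)(h+1)\le|R|=th$, so $g\ge t/h>\ell$. By Lemma 4, these $g$ sets and $Z$ form a chain of width $r$. This contradicts the definition of $\ell$. ∎

Fix distinct vertices $a,b$ in the same component of $G$. Call $F\subseteq V\setminus\{b\}$ *closed* if it contains every vertex that is separated from $b$ by some $Y\subseteq F$ with $|Y|\le r$. Equivalently, $V\setminus F$ is cohesive. The set $V\setminus\{b\}$ is closed, and intersections of closed sets are closed. So each $X\subseteq V\setminus\{b\}$ has a least closed superset $\operatorname{cl}(X)$.

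A *seed* is an inclusion-minimal set $X\subseteq V\setminus\{a,b\}$ with $a\in\operatorname{cl}(X)$. Every seed separates $a$ from $b$, because the complement of the component of $b$ in $G-X$ is closed. In particular, seeds are nonempty.

**Lemma 15.** *There are at most $\Lambda^m$ seeds of size $m$, where $\Lambda=2(3^r\mu)^{2r^2}$.*

*Proof.* Let $X$ be a seed of size $m$. We describe how its closure reaches $a$, bound the length of this description, and count descriptions.

**The description.** Start with $F=X$. While $a\notin F$, the set $F$ is not closed, so some $Y\subseteq F$ with $|Y|\le r$ separates a vertex $v\notin F$ from $b$. Choose $Y$ inclusion-minimal, and add to $F$ the whole component $T$ of $v$ in $G-X$. At every stage, $F$ is the union of $X$ and some components of $G-X$. So $T$ is connected and disjoint from $Y$. Hence $Y$ is a minimal separator between $b$ and each vertex of $T$, and in particular $b\notin T$.

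Stop when $a$ has been added. Keep the last component, and recursively keep every component that meets the separator of a kept component. List the kept components in order of addition as $T_1,\dots,T_N$, with separators $Y_1,\dots,Y_N$. Then

$$Y_i\subseteq X\cup T_1\cup\dots\cup T_{i-1}.$$

Put $v_N=a$. For each $i<N$, choose a *parent* $j>i$ and a vertex $v_i\in T_i\cap Y_j$. This makes $\{1,\dots,N\}$ a tree rooted at $N$. By induction, every $T_i$ lies in the closure of $X\cap\bigcup_jY_j$. The minimality of $X$ therefore gives

$$X\subseteq Y_1\cup\dots\cup Y_N.\tag{A.8}$$

**Its length.** We claim that $N\le2r^2m$. Let $i<N$ have parent $j$. Since $Y_j$ is minimal, some path from $v_j$ to $b$ meets $Y_j$ only in $v_i$. Neither end of this path lies in $T_i$. So its maximal segment inside $T_i$ through $v_i$ is preceded and followed by distinct vertices $x_i,x_i'\in X$. These two vertices lie outside $Y_j$ and are separated by it.

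Form a multigraph $M$ on $X$ with one edge $x_ix_i'$ for each $i<N$. The sets $T_i$ are disjoint from each other and from $X$. Replacing each edge by its segment therefore turns internally disjoint paths of $M$ into internally disjoint paths of $G$. Hence the ends of any edge of $M$ are joined by at most $r$ internally disjoint paths in $M$, where parallel edges count as different paths.

It follows that every edge of $M$ has multiplicity at most $r$. By Menger's theorem, it also follows that the underlying simple graph has no $(r+1)$-connected subgraph. Mader's theorem states that a simple graph of average degree at least $4r$ has such a subgraph ([Mad72]; see [Die17, Theorem 1.4.3]). So the simple graph has fewer than $2rm$ edges, and $N-1<2r^2m$.

**Counting.** At node $i$ of the tree, record $Y_i$. Mark each of its elements as a member of $X$, as the vertex $v_h$ of a child $h$ of $i$, or as neither. List these records in depth-first order, ordering children by a fixed order on $V$.

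The vertex $v_i$ is determined by the records that precede record $i$. By Lemma 14, each record thus has at most $3^r\mu$ possibilities given the earlier ones. By (A.8), the list determines $X$. So the number of seeds of size $m$ is at most

$$\sum_{N=1}^{2r^2m}(3^r\mu)^N\le2(3^r\mu)^{2r^2m}\le\Lambda^m.\qquad∎$$

*Proof of Theorem 10.* Put each vertex in $X$ independently with probability $p=(3\Lambda)^{-(r+1)}$. Singletons are cohesive, and so is the union of two intersecting cohesive sets. Hence the maximal cohesive subsets of $V\setminus X$ partition $V\setminus X$. Here cohesion is always measured in $G$. Adding the singletons of $X$ gives our partition of $V$.

Let $a,b,C$ be as in the theorem. The event that $C\subseteq X$ and $a,b\notin X$ has probability at least $p^r(1-p)^2\ge p^r/2$. Condition on this event.

If $a\in\operatorname{cl}(X)$, then $X$ contains a seed. No seed is contained in $C$, because $C$ does not separate $a$ from $b$. A seed of size $m$ therefore has at least $\max(1,m-r)\ge m/(r+1)$ vertices outside $C$. By Lemma 15, the conditional probability that $a\in\operatorname{cl}(X)$ is at most

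$$\sum_{m\ge1}\Lambda^mp^{m/(r+1)}=\sum_{m\ge1}3^{-m}=\frac12.$$

If $a\notin\operatorname{cl}(X)$, then $V\setminus\operatorname{cl}(X)$ is a cohesive subset of $V\setminus X$ containing $a$ and $b$. The part that contains this subset avoids $X$, and hence avoids $C$. So we may take $q=p^r/4$. Since $\Lambda=2(6r^2\ell)^{2r^3}$,

$$1/q=4(3\Lambda)^{r(r+1)}=(2r\ell)^{O(r^5)}.\qquad∎$$

### A.3 From Partitions to Embeddings

*Proof of Theorem 11.* Draw $k=\lceil2q^{-1}r\log n\rceil$ independent partitions from Theorem 10. There are at most $n^r$ triples $(a,b,C)$ with $|C|\le r-2$ and with distinct $a,b$ connected in $G-C$. Since $n^r(1-q)^k<1$, we can fix the partitions so that every such triple has, in some partition, a part containing $a,b$ and avoiding $C$.

Let $\theta=\sqrt{\varepsilon/k}/(2r)$ and $d_0=\lceil4\theta^{-2}\log n\rceil$. Hoeffding's inequality for random sign vectors and a union bound give $n$ unit vectors in $\mathbb R^{d_0}$ whose pairwise inner products have absolute value at most $\theta$. Any set of at most $r$ of them has Gram matrix $\Gamma=I+E$, with $\operatorname{tr}E=0$ and $\|E\|_F\le r\theta\le1/2$. Such a set is linearly independent. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

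$$-\log\det\Gamma\le\|E\|_F^2\le\varepsilon/k.\tag{A.9}$$

Give each partition its own orthogonal copy of $\mathbb R^{d_0}$, and assign distinct vectors of the above family to its parts. Let $f(v)$ be the span of the $k$ vectors assigned to the parts containing $v$. The rank $k$ and the dimension $kd_0$ satisfy the stated bounds. All spans and residuals split over the $k$ heads, so $D_f$ is the sum of the contributions of the heads.

Fix a statement $(A,B,C)$ of size at most $r$. In a given head, let $\mathcal C$ be the set of parts that meet $C$. Let $\mathcal A$ and $\mathcal B$ be the sets of parts that avoid $C$ and meet $A$ and $B$, respectively. Together these are at most $r$ parts, so their vectors are linearly independent.

Suppose that $C$ separates $A$ from $B$. Since the parts are cohesive, $\mathcal A\cap\mathcal B=\emptyset$. By the determinant formula for Gaussian conditional mutual information, the head contributes

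$$\log\frac{\det\Gamma_{\mathcal A\cup\mathcal C}\,\det\Gamma_{\mathcal B\cup\mathcal C}}{\det\Gamma_{\mathcal C}\,\det\Gamma_{\mathcal A\cup\mathcal B\cup\mathcal C}}\le-\log\det\Gamma_{\mathcal A\cup\mathcal B\cup\mathcal C}\le\frac\varepsilon k.$$

The first inequality holds because adding a unit vector cannot increase a Gram determinant. The second is (A.9). Summing over heads gives $D_f(A;B\mid C)\le\varepsilon$.

Otherwise, some $a\in A$ and $b\in B$ are connected in $G-C$. In some head, a part then lies in $\mathcal A\cap\mathcal B$. By linear independence, its vector has a nonzero residual given $f(C)$. This residual belongs to both residual spaces. ∎

### A.4 Forests

*Proof of Theorem 13.* The lower bound is Theorem 7 with $w=k=1$.

For the upper bound, root each tree. Let $g(v)\in\mathbb R^V$ be the indicator vector of $v$ and its ancestors. The Gram matrix $\Sigma$ of these vectors has integer entries, with diagonal entries at most $\ell$. Its inverse is the matrix of the quadratic form

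$$\sum_{v\text{ a root}}x_v^2+\sum_{uv\text{ an edge}}(x_u-x_v)^2.$$

The Gram matrix of the residuals given $C$ is the inverse of the principal submatrix of $\Sigma^{-1}$ on $V\setminus C$. That submatrix is block diagonal, with one block for each component of $G-C$. Each block is positive definite and irreducible, with nonpositive off-diagonal entries, so its inverse is entrywise positive.

Thus the residuals of $g(a)$ and $g(b)$ are orthogonal if $C$ separates $a$ from $b$. Otherwise, for $|C|\le r-2$, their cosine is

$$\frac{\det\Sigma_{aC,bC}}{\sqrt{\det\Sigma_{aC,aC}\,\det\Sigma_{bC,bC}}}\ge\ell^{-r},$$

where $aC$ lists $a$ followed by $C$. Indeed, the numerator is a positive integer, and Hadamard's inequality bounds the denominator.

Put $\eta=\ell^{-r}/(6\sqrt r)$. A normalized Gaussian matrix with $O(\eta^{-2}(r+\log(1/\delta)))$ rows preserves all squared norms on a given subspace of dimension at most $r$ within a factor $1\pm\eta$, with probability at least $1-\delta$ [Ver18, Theorem 4.6.1]. By a union bound, some linear map $\Phi$ into dimension

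$$O(\eta^{-2}r\log n)=O(r^2\ell^{2r}\log n)$$

does so on the span of every set of at most $r$ vectors $g(v)$. Let $f(v)$ be the line through $\Phi g(v)$.

Fix a statement of size at most $r$. On the span of its vectors, $\Phi$ also preserves squared distances to the span of $g(C)$ within a factor $1\pm\eta$. By polarization, the inner product of two unit residuals changes by at most $\eta$.

For a true statement, every residual cosine is therefore at most $\eta/(1-\eta)\le2\eta$. Hence $D_f\le8r\eta^2=\tfrac29\ell^{-2r}$. For a false statement, some residual cosine is at least $(\ell^{-r}-\eta)/(1+\eta)\ge\ell^{-r}/2$. Hence $D_f\ge\tfrac14\ell^{-2r}$. So $f$ is $r$-faithful with threshold $\tfrac29\ell^{-2r}$. ∎
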